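# A Short Proof of the Bias and Variance Formula for a Transformation-Based Regression Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic bias and variance formula of Kim and Park (1996) for the estimator that smooths the responses against a pilot local linear fit. As in their paper, the design is fixed, the regression function is smooth and monotone, the errors are independent and identically distributed with finite variance, and both bandwidths are of order $h$ with $nh^7\to\infty$. We make explicit the conditions used there tacitly: a nonzero slope at the interior point of estimation, a design density bounded away from zero, and bounds on derivatives of the kernels.

**Key Words:** Bias reduction; Generated covariate; Local linear regression; Twicing.

## 1. INTRODUCTION

The bias of a kernel smoother can be reduced from order $h^2$ to order $h^4$ by smoothing a second time. Twicing (Stuetzle and Mittal, 1979) does this by smoothing residuals. In density estimation one may instead transform the data by a pilot estimate (Ruppert and Cline, 1994; Hössjer and Ruppert, 1995). Park *et al.* (1997) introduced two regression estimators of the latter kind. The first regresses the responses on the pilot fitted values, with kernel weights computed on the scale of those values.

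Kim and Park (1996) derived the asymptotic bias and variance of this estimator, and theirs is the only proof known to us. Through ten lemmas, they expand the random weights of the second stage to the full accuracy of the final result and then collect terms, most of which cancel. General results on estimated covariates do not replace this calculation. The remainder bound of Mammen, Rothe and Schienle (2012) is no smaller than $h^3$ when the pilot error is of order $h^2$, and Wu *et al.* (2026) compute the pilot from an independent sample.

Here the cancellation is made before anything is expanded. A local linear fit reproduces straight lines, so we may subtract from the responses any linear function of the pilot values. We choose its slope, $1+O(h^2)$, to absorb the linear part of the pilot bias. The remaining kernel sums are already of the order of the final error. Consequently we need only the *limits* of the second-stage moments, and these follow from dominated convergence.

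Subtracting a linear function is a familiar step with estimated covariates; see Mammen, Rothe and Schienle (2012) and Wu *et al.* (2026, Section 1.3). Our Lemma 3 adapts the Taylor expansion and the quadratic form bound in Lemmas 4 and 8 of Kim and Park. The saving comes from the adjusted slope, and from treating the normalized pilot bias as a function that converges in $C^2$. No result from these papers is assumed.

Section 2 defines the estimator and states the theorem with its assumptions. Section 3 contains the proof.

## 2. THE ESTIMATOR

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le n,$$
at fixed points $0<x_1<\dots<x_n<1$. The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. Write $P_\ell(u)=u^\ell$, $\mu_\ell(K)=\int P_\ell K$ and $K_b(u)=b^{-1}K(u/b)$. To estimate $m(x)$, put $x_0=x$ and $t_i=m(x_i)$ for $0\le i\le n$. Summation indices always run from $1$ to $n$.

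The pilot value $\hat t_i$ is the local linear estimate at $x_i$ from the observations $j\ne i$; thus $\hat t_0$ uses all the data. With $e_{ij}=(x_j-x_i)/b$, we have $\hat t_i=\sum_j w_{ij}Y_j$, where $w_{ii}=0$ and, for $j\ne i$,
$$w_{ij}=\frac{K(e_{ij})}{nb}\,\frac{s_{2i}-s_{1i}e_{ij}}{s_{0i}s_{2i}-s_{1i}^2},\qquad s_{\ell i}=\frac1{nb}\sum_{j\ne i}(P_\ell K)(e_{ij}).$$
The second stage is the local linear fit of $Y_i$ on $\hat t_i$, with kernel $L$ and bandwidth $h$, evaluated at $\hat t_0$. With $U_i=(\hat t_i-\hat t_0)/h$, it is
$$\hat m_{b,h}(x)=\frac1{nh}\sum_i L(U_i)\,\frac{\hat S_2-\hat S_1U_i}{\hat S_0\hat S_2-\hat S_1^2}\,Y_i,\qquad \hat S_\ell=\frac1{nh}\sum_i(P_\ell L)(U_i).\tag{2.1}$$

The assumptions listed by Kim and Park are as follows.

(i) For a probability density $f$ on $[0,1]$, $\int_0^{x_i}f=(2i-1)/(2n)$.

(ii) The point $x$ lies in $(0,1)$.

(iii) The fourth derivatives of $f$ and $m$ are bounded and continuous.

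(iv) The function $m$ is monotone.

(v) The kernels $K$ and $L$ are bounded, symmetric, infinitely differentiable densities with finite moments of all orders.

(vi) As $n\to\infty$, we have $h\to0$, $nh^7\to\infty$ and $b/h\to r\in(0,\infty)$.

We also state two conditions that their argument leaves tacit.

(vii) $m'(x)\ne0$ and $\inf f>0$.

(viii) For each $\ell$, $P_\ell K$ has bounded variation and $(P_\ell L)''$ is bounded.

Their bias formula divides by $m'(x)$. The proof of their Lemma 4 uses $\inf f>0$ in the bound $|v_b|=O(b^{-1})$, and uses bounded $(P_\ell L)''$ in the Taylor remainder. Bounded variation is the usual condition for the quadrature error $O((nb)^{-1})$ asserted in their Lemma 1. The normal kernel satisfies (viii), as does every compactly supported kernel allowed by (v). A remark at the end shows that neither (vii) nor (viii) can simply be dropped.

**Theorem.** Assume (i) to (viii), and put $\tilde K=K_{r|m'(x)|}$ and $M=L+\tilde K-\tilde K*L$. Then
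$$\hat m_{b,h}(x)-m(x)=(nh)^{-1/2}\sigma\left\{\frac{\mu_0(M^2)\,|m'(x)|}{f(x)}\right\}^{1/2}Z_n+C(x)h^4+o_p\big(h^4+(nh)^{-1/2}\big),\tag{2.2}$$
where $Z_n\to_d N(0,1)$ and
$$C(x)=\frac{r^2}{4}\,\mu_2(K)\mu_2(L)\,\frac{m''(x)m'''(x)-m^{iv}(x)m'(x)}{m'(x)^3}.\tag{2.3}$$

For increasing $m$ this is formula (2.2) of Kim and Park. The absolute values cover decreasing $m$.

## 3. LEMMAS AND PROOFS

Assumptions (i) to (viii) are in force. Changing the sign of the responses if necessary, suppose that $a=m'(x)>0$. Put
$$g=f(x)/a,\qquad \delta=(nh)^{-1/2},\qquad z_i=(x_i-x)/h,\qquad \langle z\rangle=1+|z|.$$
Then $n\delta^2=1/h$, and $\delta=o(h^3)$ by (vi). The symbol $\lesssim$ denotes inequality up to a constant, for large $n$ and uniformly in the indices. A limit "as $z_i\to z$" is taken along any sequence $i=i_n$ for which $z_i\to z$.

An integrable function with bounded second derivative is bounded, and so is its first derivative. Hence (v) and (viii) imply that $K$, $L$ and $L'$ decrease faster than any power.

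We begin with some facts about sums over the design. Divide $[0,1]$ into $n$ consecutive intervals of $f$-mass $1/n$. The $i$th contains $x_i$ and has length $O(1/n)$. Comparing $\psi(x_i)$ with the $f$-weighted mean of $\psi$ on that interval gives Koksma's inequality
$$\Big|n^{-1}\sum_i\psi(x_i)-\int_0^1\psi f\Big|\le V(\psi)/n,\tag{3.1}$$
where $V$ denotes total variation. In particular,
$$\delta^2\sum_j\langle z_j-y\rangle^{-2}\lesssim1\quad\text{uniformly in real }y.\tag{3.2}$$

Next, suppose that $|v_i|\lesssim\langle z_i\rangle^{-2}$ and that, for almost every $z$, $v_i\to\phi(z)$ as $z_i\to z$. Then
$$\delta^2\sum_iv_i\to f(x)\int\phi.\tag{3.3}$$
To see this, let $i(z)$ index the interval containing $x+hz$. The left side equals $\int v_{i(z)}f(x+hz)\,dz$, taken over $x+hz\in[0,1]$. Since $|z_{i(z)}-z|\lesssim\delta^2$, dominated convergence applies.

Write $\beta_i=E\hat t_i-t_i$ and $\xi_i=\sum_jw_{ij}\epsilon_j$ for the bias and the noise of the pilot.

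**Lemma 1.** *(The pilot weights.)* For $0\le i\le n$ and each fixed $k$,
$$|w_{ij}|\lesssim\delta^2\langle z_i-z_j\rangle^{-k},\qquad \sum_jw_{ij}^2\lesssim\delta^2,\qquad|\beta_i|\lesssim h^2.$$
Also, $\delta^{-2}w_{ij}\to K_r(z-y)/f(x)$ as $z_i\to y$ and $z_j\to z$ with $i\ne j$.

**Proof.** Omitting the term $j=i$ changes $s_{\ell i}$ by $O(\delta^2)$, so (3.1) gives
$$s_{\ell i}=\int_{0\le x_i+bu\le1}u^\ell K(u)f(x_i+bu)\,du+O(\delta^2).$$
The range of integration contains $[0,1/(2b)]$ or its reflection, and $\inf f>0$. Therefore the matrices $(s_{k+\ell,i})_{k,\ell=0,1}$ are bounded and uniformly positive definite. This gives the first bound, and (3.2) then gives the second. If $x_i\to x$, then $s_{\ell i}\to\mu_\ell(K)f(x)$, which gives the limit.

Finally, $\sum_jw_{ij}=1$ and $\sum_jw_{ij}(x_j-x_i)=0$. By Taylor's formula,
$$\beta_i=\sum_jw_{ij}(x_j-x_i)^2q(x_i,x_j-x_i),\qquad q(y,v)=\int_0^1(1-s)\,m''(y+sv)\,ds.\tag{3.4}$$
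The first bound with $k=4$, together with (3.2), gives $|\beta_i|\lesssim h^2$. ∎

**Lemma 2.** *(Choice of the slope.)* There are constants $\lambda=\lambda_n\to1$ such that the numbers
$$d_i=t_i-t_0-\lambda E(\hat t_i-\hat t_0)$$
satisfy $|d_i|\lesssim h^4\langle z_i\rangle^2$, and $h^{-4}d_i\to C(x)(az)^2/\mu_2(L)$ as $z_i\to z$.

**Proof.** Fix $\kappa>0$ with $[x-2\kappa,x+2\kappa]\subset(0,1)$. For $y\in J=[x-\kappa,x+\kappa]$ define
$$\bar s_\ell(y)=\int_{|u|\le\kappa/b}u^\ell K(u)f(y+bu)\,du,\qquad \bar p_\ell(y)=\int_{|u|\le\kappa/b}u^{\ell+2}K(u)\,q(y,bu)f(y+bu)\,du,$$
and let
$$G=\frac{\bar s_2\bar p_0-\bar s_1\bar p_1}{\bar s_0\bar s_2-\bar s_1^2}.$$
By (3.4), $\beta_i/b^2$ is this ratio at $y=x_i$, with design sums in place of the integrals. Each sum differs from its integral by $O(\delta^2+b^3)=o(h^2)$. This follows from (3.1), since $q$ is bounded and Lipschitz, and from the decay of $K$. Hence
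$$\beta_i=b^2G(x_i)+o(h^4)\quad\text{uniformly for }x_i\in J.$$

Differentiation under the integral sign and dominated convergence show that $\bar s_\ell\to\mu_\ell(K)f$ and $\bar p_\ell\to\frac12\mu_{\ell+2}(K)m''f$ in $C^2(J)$. As $\mu_1(K)=0$, it follows that
$$G\to\tfrac12\mu_2(K)\,m''\quad\text{in }C^2(J).$$

Now take $\gamma=G'(x)/a$, $\lambda=(1+b^2\gamma)^{-1}$ and $H=\gamma m-G$. Then
$$d_i=\lambda\{b^2\gamma(t_i-t_0)-(\beta_i-\beta_0)\}.$$
For $x_i\notin J$, Lemma 1 gives $|d_i|\lesssim h^2\lesssim h^4z_i^2$. For $x_i\in J$,
$$d_i=\lambda b^2\{H(x_i)-H(x)\}+o(h^4).$$
Here $H'(x)=0$, and $H''$ converges uniformly on $J$ to a continuous function whose value at $x$ is
$$\tfrac12\mu_2(K)\left\{\frac{m''(x)m'''(x)}{a}-m^{iv}(x)\right\}=\frac{2a^2C(x)}{r^2\mu_2(L)}.$$
Taylor's formula for $H$ gives both assertions. ∎

Put $\bar U_i=EU_i$ and $\eta_i=\xi_i-\xi_0=h(U_i-\bar U_i)$. The responses, less the chosen straight line, are
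$$R_i=Y_i-t_0-\lambda hU_i=\epsilon_i+d_i-\lambda\eta_i.\tag{3.5}$$

By Lemma 1, $\bar U_i=(t_i-t_0)/h+O(h)$. The quotient $\{m(y)-m(x)\}/(y-x)$ extends to a continuous function on $[0,1]$, which is positive by (iv) and (vii). Thus $\langle z_i\rangle\lesssim\langle\bar U_i\rangle$. For $A=P_\ell L$ and each fixed $k$, we therefore have
$$|A(\bar U_i)|+|A'(\bar U_i)|\lesssim\langle z_i\rangle^{-k},\qquad \bar U_i\to az\ \text{ as }z_i\to z.\tag{3.6}$$

**Lemma 3.** *(Replacing $U_i$ by its mean.)* Let $A=P_\ell L$ and $\Delta_i=A(U_i)-A(\bar U_i)$. Then
$$\delta^2\sum_i\Delta_i=o_p(1),\qquad\delta^2\sum_i\Delta_iR_i=o_p(\delta).$$

**Proof.** We have $|\Delta_i|\lesssim|\eta_i|/h$, and $E\xi_i^2+E\eta_i^2\lesssim\delta^2$ by Lemma 1. Hence
$$\delta^2\sum_i\Delta_i=O_p(\delta/h^2),\qquad\delta^2\sum_i\Delta_i\eta_i=O_p(\delta^2/h^2).$$

By (3.5), it remains to bound $\delta^2\sum_i\Delta_i(\epsilon_i+d_i)$, where $|d_i|\lesssim h^2$ because $|z_i|\le1/h$. Write $A_i'=A'(\bar U_i)$, so that $\Delta_i=A_i'\eta_i/h+O(\eta_i^2/h^2)$. The remainder contributes at most a constant times
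$$\delta^2h^{-2}\sum_i(\xi_i^2+\xi_0^2)(|\epsilon_i|+1)=O_p(\delta^2/h^3).$$
Here we used that $\xi_i$ is independent of $\epsilon_i$, that $\xi_0^2=O_p(\delta^2)$, and that $\sum_i|\epsilon_i|=O_p(n)$.

The linear term contributes
$$\delta^2h^{-1}\Big\{\sum_iA_i'\eta_id_i-\xi_0\sum_iA_i'\epsilon_i+\sum_{i\ne j}A_i'w_{ij}\epsilon_i\epsilon_j\Big\}.$$
By (3.2) and (3.6), both $\sum_i|A_i'|$ and $\sum_i(A_i')^2$ are $O(\delta^{-2})$. The first two terms in braces are therefore $O_p(h^2/\delta)$ and $O_p(1)$. The products $\epsilon_i\epsilon_j$ with $i<j$ are orthogonal, so the third has second moment at most $2\sigma^4\sum_i(A_i')^2\sum_jw_{ij}^2\lesssim1$. Thus the linear term contributes $O_p(\delta h+\delta^2/h)$. Since $\delta=o(h^3)$, all these bounds are of the required order. ∎

For $A=P_\ell L$, define the nonrandom coefficients
$$v_j(A)=A(\bar U_j)+\lambda\sum_iA(\bar U_i)(w_{0j}-w_{ij}),$$
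so that $\sum_iA(\bar U_i)(\epsilon_i-\lambda\eta_i)=\sum_jv_j(A)\epsilon_j$. Since $\langle z_j\rangle\le\langle z_i\rangle\langle z_i-z_j\rangle$, Lemma 1, (3.2) and (3.6) give
$$|v_j(A)|\lesssim\langle z_j\rangle^{-1}.\tag{3.7}$$

**Proposition.** Under (i) to (viii),
$$\hat m_{b,h}(x)-m(x)=C(x)h^4+g^{-1}\delta^2\sum_jv_j(L)\epsilon_j+o_p(h^4+\delta).$$

**Proof.** By Lemma 3, (3.3) and (3.6),
$$\hat S_\ell\to_pf(x)\int(P_\ell L)(az)\,dz=g\mu_\ell(L).$$
In particular, (2.1) is defined with probability tending to one. Its weights sum to one and annihilate $U_i$, so (3.5) gives the exact identity
$$\hat m_{b,h}(x)-m(x)=\frac{\hat S_2T_0-\hat S_1T_1}{\hat S_0\hat S_2-\hat S_1^2},\qquad T_\ell=\delta^2\sum_i(P_\ell L)(U_i)R_i.\tag{3.8}$$

With $A=P_\ell L$, Lemma 3 gives
$$T_\ell=\delta^2\sum_iA(\bar U_i)d_i+\delta^2\sum_jv_j(A)\epsilon_j+o_p(\delta).$$
By Lemma 2, (3.3) and (3.6), the first term is $gC(x)h^4\mu_{\ell+2}(L)/\mu_2(L)+o(h^4)$. By (3.7) and (3.2), the second is $O_p(\delta)$. Thus $T_0$ and $T_1$ are both $O_p(h^4+\delta)$. Since $\mu_1(L)=0$, the ratio in (3.8) equals $T_0/g+o_p(h^4+\delta)$, which is the assertion. ∎

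**Proof of the Theorem.** Let $z_j\to z$, and apply (3.3) to the array $\delta^{-2}L(\bar U_i)(w_{0j}-w_{ij})$, indexed by $i$. By Lemma 1 and (3.6),
$$v_j(L)\to L(az)+\int L(ay)\{K_r(z)-K_r(z-y)\}\,dy=M(az),$$
where the equality uses $K_r(y)=a\tilde K(ay)$. By (3.7) we may apply (3.3) again, to obtain
$$\delta^2\sum_jv_j(L)^2\to g\mu_0(M^2).$$
The limit is positive because $\int M=1$. Moreover $\max_j|\delta v_j(L)|\to0$, and the errors are identically distributed with finite variance, so Lindeberg's condition holds. Hence
$$Z_n=\frac{\delta\sum_jv_j(L)\epsilon_j}{\sigma\{g\mu_0(M^2)\}^{1/2}}\to_dN(0,1).$$
Substitution in the Proposition gives (2.2). ∎

**Remark.** *(The tacit conditions.)* The following examples are not needed for the proof. They show that (i) to (vi), read literally, do not suffice. In both, $b=h=n^{-1/8}$.

If $f(y)=9y^8$ and $K$ has compact support, then $x_2-x_1$ is of order $n^{-1/9}$, which is much larger than $b$. So $\hat t_1$ is undefined for large $n$.

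Next let $f\equiv1$, $m(y)=y$ and $x=1/2$, and let $L$ be the standard normal density. For each $n$ in a rapidly increasing sequence of odd integers, add to $L$ smooth symmetric bumps of height one at the points $\pm k/(nb)$, for integers $n/4\le k\le n$. Normalize the result to get $K$. If the bumps are narrow enough, then (i) to (vii) hold and $K$ is as close to $L$ in mean square as we please.

For these $n$, every pilot fit gives kernel weight bounded away from zero to a block of at least $n/5$ consecutive design points, so $|w_{ij}|\lesssim1/n$. The proofs of Lemma 3 and the Proposition apply with $\beta_i=d_i=0$ and $\lambda=1$, but now $v_j(A)=A(\bar U_j)+O(h)$. The variance constant along this sequence is therefore $\mu_0(L^2)$. The constant $\mu_0(M^2)$ in (2.2) is instead close to $\mu_0((2L-L*L)^2)$, which is strictly larger by Parseval's identity.
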